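\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\htheta}{\hat\theta}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\comp}{Comp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{regcond}{Condition}

\begin{document}

\title{Factorial divergence in the higher-order asymptotics of the parametric complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent and identically distributed data from an exponential family satisfying Cram\'er's condition, Dowty expanded the parametric complexity of a compact parameter set in powers of $1/n$, with Rissanen's approximation as the leading part. This paper establishes limits on that expansion in every dimension $d$. We prove that it either has finitely many non-zero terms or diverges factorially for almost every ball of parameters. Among regular families (those with an open natural parameter space), the first alternative occurs only for normal data with known covariance. For every other regular family satisfying Cram\'er's condition, the error of Rissanen's approximation on almost every ball has exact order $n^{-s}$ for some $s<(d+1)2^{d+1}$. Some dependence on $d$ is unavoidable: for every $s$ we construct such a family, of high dimension, whose error has exact order $n^{-s}$ on every ball.
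\end{abstract}

\section{Introduction}

In the minimum description length approach to model selection, each model is charged its parametric complexity, the logarithm of the integral of the maximized likelihood over all data sets \cite{Shtarkov}. This integral is often infinite, so it is usually restricted to the data sets whose maximum likelihood estimate lies in a compact set $K$ of parameters. Write $\comp(K)$ for the result. For $n$ observations and $d$ parameters, Rissanen \cite{Rissanen} showed that
\begin{equation}\label{E:err}
\mathcal E_n(K)=\comp(K)-\frac d2\log\frac n{2\pi}-\log\vol(K)
\end{equation}
tends to $0$, where $\vol(K)$ is the Fisher information volume.

Dowty \cite{Dowty} refined this for independent and identically distributed (IID) data from an exponential family satisfying Cram\'er's condition. If $K$ has smooth boundary then, for every $s\ge0$,
\begin{equation}\label{E:exp}
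\exp\mathcal E_n(K)=\sum_{i=0}^sA_i(K)n^{-i}+O(n^{-s-1}),
\qquad A_i(K)=\frac1{\vol(K)}\int_KF_i\,d\pi_\Theta .
\end{equation}
Here $\pi_\Theta$ is the Jeffreys prior, $F_0=1$, and each $F_i$ is an explicit function of the cumulants. So Rissanen's approximation has error $O(n^{-1})$. Dowty also observed that all the corrections vanish for normal data with known variance.

There are two natural ways in which one might hope to improve these results. For some families the series might terminate or converge, so that all the corrections could be summed. Failing that, its first few terms might vanish, so that Rissanen's approximation is better than $O(n^{-1})$.

Our main result rules out the first hope for regular families, those whose natural parameter space is open. Call a family \emph{Gaussian} if it is a normal family with known covariance. For every regular non-Gaussian family, in every dimension, we prove that
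\begin{equation}\label{E:main}
0<\limsup_{i\to\infty}\left(\frac{|A_i(K)|}{i!}\right)^{1/i}<\infty
\end{equation}
for almost every ball $K$ in the natural parameter space. The series in (\ref{E:exp}) then diverges for every $n$. Without regularity, the only further possibility is that the series terminates.

The second hope can be realised, but only to an extent limited by the dimension. Among regular non-Gaussian families satisfying Cram\'er's condition, every rate $n^{-s}$ occurs as the exact order of $\mathcal E_n(K)$ on all balls $K$. In dimension $d$, however, this forces $s<(d+1)2^{d+1}$.

The $F_i$ are also the coefficients of the saddlepoint expansion for the density of a sample mean \cite{Daniels54,BNC}, so our results apply to that expansion too. In dimension one, Daniels \cite{Daniels80} and Bl\ae sild and Jensen \cite{BJ} showed that the renormalized saddlepoint approximation is exact only for the normal, gamma and inverse Gaussian families. Exact multivariate examples come from reproductive families \cite{BNB}, and Bartlett et al.\ \cite{Bartlett} solved a related one-dimensional problem for the normalized maximum likelihood. These works concern exactness. As far as we know, divergence was known only for particular families, such as those whose coefficients come from Stirling's series.

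The work closest to our method is by Agranovsky \cite{Agranovsky}, on convex hypersurfaces with a finite stationary phase expansion. He proved that an analytic hypersurface of this kind is a paraboloid if it has contact of order higher than four with its osculating paraboloid at some non-degenerate point. (For the closed case see \cite{KMY}.) His proof applies powers of a differential operator to the expansion and compares the degree of its symbol with the order to which the symbol vanishes. We use a quantitative form of this device, for infinite expansions and with no contact assumption. Zhang \cite{Zhang} recently characterized the normal law, among scalar sub-Gaussian laws, by the convergence of a different series, the expansion of the minimum mean-square error at zero signal-to-noise ratio.

Section \ref{S:defns} gives the definitions. Section \ref{S:div} states the divergence theorems, Section \ref{S:acc} treats Rissanen's approximation, Section \ref{S:ex} gives examples and Section \ref{S:sum} is a summary. The proofs are in Appendix \ref{S:proofs}. Appendix \ref{S:B} collects the standard facts about Laplace expansions which they use, and includes a short proof of (\ref{E:exp}).

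\section{Definitions and regularity conditions}\label{S:defns}

Let $\mu$ be a measure on $\R^d$ which is not concentrated on an affine hyperplane, and let $\psi(\theta)=\log\int e^{\theta\cdot x}d\mu(x)$. We assume that the interior $\Theta$ of $\{\psi<\infty\}$ is non-empty. The natural exponential family $\cM$ of order $d$ consists of the distributions $e^{\theta\cdot x-\psi(\theta)}\mu$ for $\theta\in\Theta$. It is Gaussian exactly when $\psi$ is quadratic. The Fisher information $g$ is the Hessian of $\psi$, the Jeffreys prior is $d\pi_\Theta=\sqrt{\det g}\,d\theta$, and $\vol(K)=\pi_\Theta(K)$.

The gradient of $\psi$ is an analytic diffeomorphism from $\Theta$ onto the expectation parameter space $\Xi$. Write $\htheta$ for its inverse and put $\varphi(x)=x\cdot\htheta(x)-\psi(\htheta(x))$. Throughout, $K\subseteq\Theta$ is a compact $d$-manifold with smooth boundary. The maximized likelihood of $n$ IID observations with sum $S$ is $e^{n\varphi(S/n)}$, so
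\begin{equation}\label{E:comp}
\comp(K)=\log\int_{S/n\in\nabla\psi(K)}e^{n\varphi(S/n)}\,d\mu^{*n}(S).
\end{equation}

Let $R_\theta(v)$ be $\psi(\theta+v)$ minus its Taylor polynomial of degree two at $v=0$. Let $\mathcal D_\theta=\frac12\sum g^{ab}(\theta)\,\partial^2/\partial v_a\partial v_b$, where $(g^{ab})=g^{-1}$. Then
\begin{equation}\label{E:F}
F_i(\theta)=\sum_{j=0}^{2i}\frac{(-1)^{i+j}}{j!\,(i+j)!}\,\big(\mathcal D_\theta^{\,i+j}R_\theta^{\,j}\big)(0).
\end{equation}
This is the Edgeworth polynomial of order $n^{-i}$ evaluated at the mean, as in \cite{Dowty}. It is unaffected by tilting $\mu$ and by affine changes of the data.

We say that the expansion \emph{terminates} if $F_i\equiv0$ for all large $i$. A sequence $(a_i)$ \emph{grows factorially} if $0<\limsup(|a_i|/i!)^{1/i}<\infty$. ``Almost every ball'' refers to Lebesgue measure on the centres and radii of the closed Euclidean balls in $\Theta$. We call $\psi$ \emph{algebraic} if a non-zero polynomial vanishes on its graph.

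The following conditions are assumed only where they are mentioned.

\begin{regcond}\label{C:reg}
The family is \emph{regular}, meaning that $\{\psi<\infty\}$ is open. Then $\psi\to\infty$ at every boundary point of $\Theta$, and $\Xi$ is the interior of the convex hull of the support of $\mu$ \cite[Chapters 8 and 9]{BN}.
\end{regcond}

\begin{regcond}\label{C:cr}
The characteristic function $\chi$ of each distribution in $\cM$ satisfies Cram\'er's condition, $\limsup_{|\tau|\to\infty}|\chi(\tau)|<1$.
\end{regcond}

Condition \ref{C:cr} is needed only to pass from the coefficients $F_i$ to $\comp(K)$ through (\ref{E:exp}).

\section{Divergence of the expansion}\label{S:div}

Our first theorem needs neither condition.

\begin{theorem}\label{T:dich}
For any natural exponential family, exactly one of the following holds.
\begin{enumerate}
\item[(a)] The expansion terminates, and $\psi$ is algebraic.
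\item[(b)] The sequence $F_i(\theta)$ grows factorially for almost every $\theta$, and the sequence $A_i(K)$ grows factorially for almost every ball $K$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{S:pf1}.\end{proof}

\begin{theorem}\label{T:gauss}
If $\cM$ is regular and its expansion terminates then $\cM$ is Gaussian. Hence alternative (b) holds for every regular non-Gaussian family.
\end{theorem}
\begin{proof}See Section \ref{S:pf2}.\end{proof}

This proves (\ref{E:main}). It also bounds the remainder in (\ref{E:exp}) from below. If $\cM$ is non-Gaussian and satisfies both conditions then, for almost every ball $K$, there is $c>0$ such that
\[
\lim_{n\to\infty}n^s\Big|\exp\mathcal E_n(K)-\sum_{i<s}A_i(K)n^{-i}\Big|\ge c^ss!
\]
for infinitely many $s$. The series for $\mathcal E_n(K)$ itself also diverges, because the exponential of a convergent power series is convergent.

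\begin{remark}
Up to sign, the $F_i$ are the Laplace coefficients of the real integral $\int e^{n(x\cdot\theta-\psi(\theta))}d\theta$. Differentiating in the parameters inserts any polynomial in $\theta$ and $\psi$ into this integral. If $\psi$ is not algebraic then some polynomial vanishes on its graph to a finite order greater than twice its degree, and the even powers of that polynomial force factorial growth. If $\psi$ is algebraic then the Borel transform of the series has polynomial growth, so it can be entire only by being a polynomial.
\end{remark}

\begin{remark}
Regularity cannot be dropped from Theorem \ref{T:gauss}, since the inverse Gaussian family has $F_i\equiv0$ for all $i\ge1$ \cite{Daniels80}. Positivity of $\mu$ also matters. For the convex function $\sqrt{1+|\theta|^2}$ on $\R^2$, the coefficients (\ref{E:F}) terminate by (\ref{E:V}) below, because parallel sections of a hyperboloid have polynomial areas.
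\end{remark}

\section{The accuracy of Rissanen's approximation}\label{S:acc}

Theorem \ref{T:gauss} gives infinitely many non-zero terms. The next theorem bounds the gaps between them, uniformly over regular non-Gaussian families.

\begin{theorem}\label{T:gap}
Let $\cM$ be regular and non-Gaussian, and let $m\ge0$ and $k\ge1$ be integers with
\begin{equation}\label{E:count}
\binom{k+d+1}{d+1}>\binom{2k+m+d}{d}.
\end{equation}
Then at least one of $F_{m+1},\dots,F_{m+2k+1}$ is not identically zero.
\end{theorem}
\begin{proof}See Section \ref{S:pf3}.\end{proof}

For fixed $d$ and large $m$, we can take $k=O(m^{d/(d+1)})$. For $m=0$, the ratio of the two sides of (\ref{E:count}) is
\[
\frac{k+d+1}{d+1}\prod_{j=1}^d\frac{k+j}{2k+j}>\frac{k+d+1}{(d+1)2^d},
\]
so we can take $k=(d+1)(2^d-1)$. The first $s\ge1$ with $F_s\not\equiv0$ therefore satisfies
\begin{equation}\label{E:bound}
s<(d+1)2^{d+1}.
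\end{equation}
The coefficient $A_s(K)$ is a non-zero analytic function of the centre and radius of the ball $K$. So under Condition \ref{C:cr}, $\mathcal E_n(K)$ has exact order $n^{-s}$ for almost every ball.

The bound (\ref{E:bound}) cannot be replaced by one which is independent of $d$.

\begin{theorem}\label{T:ex}
For every integer $s\ge1$ and each choice of sign, there is a non-Gaussian family satisfying Conditions \ref{C:reg} and \ref{C:cr}, of order depending on $s$, with $\psi>0$ and
\[
F_1\equiv\dots\equiv F_{s-1}\equiv0,\qquad F_s=\pm\psi^{-s}.
\]
Hence, for every $K$,
\[
\mathcal E_n(K)=\pm\frac{n^{-s}}{\vol(K)}\int_K\psi^{-s}\,d\pi_\Theta+O(n^{-s-1}).
\]
\end{theorem}
\begin{proof}See Section \ref{S:pf4}. The families are those of Section \ref{S:cp}.\end{proof}

\section{Examples}\label{S:ex}

\subsection{Exponential data}

For $\psi(\theta)=-\log(-\theta)$, the gamma density gives $\exp\mathcal E_n(K)=\sqrt{2\pi}\,n^{n-1/2}e^{-n}/\Gamma(n)$. The values $F_1=-1/12$ and $F_2=1/288$ found in \cite{Dowty} come from Stirling's series, whose divergence is a special case of Theorem \ref{T:gauss}.

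\subsection{Compound Poisson data}\label{S:cp}

Choose integers $M\ge1$ and $\ell\ge0$ and real numbers $a_1,\dots,a_M>\ell/2$. Put
\[
d=1+M(\ell+1),\qquad b=2+\sum_{j=1}^Ma_j,\qquad c=1+\ell/2 .
\]
Write $x=(T,S_1,Y_1,\dots,S_M,Y_M)$ and $\theta=(-w,-u_1,v_1,\dots,-u_M,v_M)$, where $Y_j,v_j\in\R^\ell$. Let $\eta$ be the measure with density
\[
\prod_{j=1}^M\frac{(S_j-|Y_j|^2/2T)^{a_j-\ell/2-1}}{(2\pi T)^{\ell/2}\,\Gamma(a_j-\ell/2)}
\]
on the set where $T>0$ and every $S_j>|Y_j|^2/2T$. This is a Riesz measure on a homogeneous cone \cite{Gindikin}. Integrating in $S_j$, then $Y_j$, then $T$ shows that its Laplace transform is
\begin{equation}\label{E:cp}
\psi(\theta)=u_0^{-1}\prod_{j=1}^Mu_j^{-a_j},\qquad u_0=w-\sum_{j=1}^M\frac{|v_j|^2}{2u_j},
\end{equation}
when $u_0,\dots,u_M>0$, and is infinite otherwise.

Now let $\mu=\sum_{k\ge0}\eta^{*k}/k!$. Its log-partition function is (\ref{E:cp}), so it generates a regular non-Gaussian family. Each distribution in the family has an absolutely continuous component, so Condition \ref{C:cr} holds. With $B_k$ denoting the Bernoulli polynomials, define
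\begin{equation}\label{E:Delta}
\Delta_k=2B_{k+1}(1)+B_{k+1}(c)\sum_{j=1}^Ma_j^{-k}-B_{k+1}(d/2)\,b^{-k}.
\end{equation}

\begin{lemma}\label{L:cp}
For the family (\ref{E:cp}), if $\Delta_1=\dots=\Delta_{s-1}=0$ then $F_1\equiv\dots\equiv F_{s-1}\equiv0$ and
\[
F_s=-\frac{\Delta_s}{s(s+1)}\,\psi^{-s}.
\]
\end{lemma}
\begin{proof}See Section \ref{S:pfL}.\end{proof}

For instance, take $\ell=0$ and every $a_j=1$, so that $\psi=1/|\theta_1\cdots\theta_d|$ on the negative orthant. Then
\[
F_1=\frac{d(d-10)}{24(d+1)\,\psi}.
\]
When $d=10$ we get $F_1\equiv0$ and $F_2=15/(121\psi^2)$, so Rissanen's approximation has error of exact order $n^{-2}$ for every $K$.

\section{Summary}\label{S:sum}

For regular exponential families satisfying Cram\'er's condition, the expansion (\ref{E:exp}) is trivial in the Gaussian case and otherwise diverges factorially on almost every ball. In the non-Gaussian case, Rissanen's approximation can be accurate to any prescribed power of $1/n$, but the power is bounded in terms of the dimension. We have not determined the largest power attainable in dimension $d$, and we do not claim that (\ref{E:bound}) is close to sharp.

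\appendix

\section{Proofs}\label{S:proofs}

The proofs use a real Laplace integral. Let $\Omega=\{(tx,t):x\in\Xi,\ t>0\}$ and $p(\theta)=(\theta,-\psi(\theta))$. For $\xi=(y,t)\in\Omega$, put
\[
Z(\xi)=\int_\Theta e^{\xi\cdot p(\theta)}d\theta,\qquad\Phi(\xi)=t\varphi(y/t),\qquad
z_i(\xi)=\frac{(2\pi)^{d/2}(-1)^i}{t^{d/2+i}}\,\frac{F_i}{\sqrt{\det g}}\big(\htheta(y/t)\big).
\]
Then $\nabla\Phi(\xi)=p(\htheta(y/t))$, and $z_i$ is homogeneous of degree $-d/2-i$. Set $z_i=0$ for $i<0$.

For a real polynomial $Q$ on $\R^{d+1}$ of degree at most $k$, write $\tilde Q=Q\circ p$ and define differential operators $L_l^Q$ on $\Omega$ by
\begin{equation}\label{E:L}
e^{-\lambda\Phi}\,Q(\lambda^{-1}\partial)\,e^{\lambda\Phi}=\sum_{l=0}^k\lambda^{-l}L_l^Q .
\end{equation}
By Lemma \ref{L:lap}, as $\lambda\to\infty$,
\begin{equation}\label{E:Z}
\int_\Theta\tilde Q\,e^{\lambda\xi\cdot p}\,d\theta=(Q(\partial)Z)(\lambda\xi)\sim e^{\lambda\Phi(\xi)}\sum_{\nu\ge0}\lambda^{-d/2-\nu}\sum_{l=0}^kL_l^Qz_{\nu-l}(\xi).
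\end{equation}
Suppose that $\tilde Q$ vanishes at $\htheta(x)$ to order exactly $\nu$, with leading Taylor form $q$. Let $N$ be a centred normal vector with covariance $g(\htheta(x))^{-1}$. Comparing (\ref{E:Z}) for $Q^2$ with the leading term given by Laplace's method yields
\begin{equation}\label{E:pos}
\sum_{l=0}^{2k}L_l^{Q^2}z_{\nu-l}(\xi)=z_0(\xi)\,\E[q(N)^2]>0,\qquad\xi=(x,1).
\end{equation}

Finally, let $V_x(h)$ be the Lebesgue measure of $\{\theta\in\Theta:\psi(\theta)-x\cdot\theta+\varphi(x)\le h\}$. By Lemma \ref{L:lap}, for small $h>0$,
\begin{equation}\label{E:V}
V_x(h)=\sum_{i\ge0}\frac{z_i(x,1)}{\Gamma(d/2+i+1)}\,h^{d/2+i}.
\end{equation}

\subsection{Proof of Theorem \ref{T:dich}}\label{S:pf1}

Clearly (a) excludes (b). We assume that (b) fails and deduce (a) in three steps.

{\em Step 1: every point of $\Theta$ has a complex neighbourhood on which $(|F_i|/i!)^{1/i}\to0$ uniformly.}

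Let $f_i$ be functions on a connected open subset $U$ of a real Euclidean space. Suppose that each point of $U$ has a complex neighbourhood on which all the $f_i$ are holomorphic and satisfy $|f_i|\le C^{i+1}i!$. We claim that if $(|f_i|/i!)^{1/i}\to0$ on a set of positive measure, then this holds uniformly on a complex neighbourhood of any given point of $U$.

By Egorov's theorem, the convergence is uniform on a compact set $E\subseteq U$ of positive measure. Choose a bounded connected complex open set $U'$, containing $E$ and a closed complex ball $B$ about the given point, on which the bound holds. A real set of positive measure is not pluripolar. So the two-constants theorem \cite[\S4.5]{Klimek} gives $\alpha\in(0,1)$ such that
\[
\sup_B|f|\le(\sup_E|f|)^\alpha(\sup_{U'}|f|)^{1-\alpha}
\]
for all bounded holomorphic $f$ on $U'$. Taking $f=f_i/i!$ proves the claim.

By Lemma \ref{L:gev}, the upper limits in (b) are finite. So one of them is zero on a set of points, or of balls, of positive measure. In the case of balls, apply the claim to
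\[
f_i(\theta,r)=\int_{|v|\le1}(F_i\sqrt{\det g})(\theta+rv)\,dv
\]
on the set of $(\theta,r)$ for which the closed ball of radius $|r|$ about $\theta$ lies in $\Theta$. At $r=0$ this gives $(|F_i(\theta)|/i!)^{1/i}\to0$ for every $\theta$. In either case the claim now applies to $F_i$, which completes Step 1.

Fix $\xi=(x,1)\in\Omega$. By Step 1 there is a closed complex polydisc $B$ about $\xi$, of radius $\delta\le1$, on which $\Phi$ and the $z_i$ are holomorphic and
\begin{equation}\label{E:small}
\sup_B|z_i|\le C_\epsilon\,\epsilon^i\,i!\qquad\mbox{for all $i$ and all }\epsilon>0 .
\end{equation}

{\em Step 2: $\psi$ is algebraic.}

Suppose not. Choose $k$ satisfying (\ref{E:count}) with $m=0$. The left side of (\ref{E:count}) counts the coefficients of a polynomial $Q$ of degree at most $k$. The right side counts the derivatives of $\tilde Q$ of order at most $2k$ at $\htheta(x)$. So there is $Q\ne0$ for which $\tilde Q$ vanishes there to some order $\nu>2k$. This order is finite because $\psi$ is not algebraic.

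We will apply (\ref{E:pos}) to $Q^j$ and let $j\to\infty$. Below, $c$ and $C$ denote positive constants which depend on neither $j$ nor $\epsilon$. Write $N=g^{-1/2}\rho\,\omega$, where $\omega$ is uniform on the unit sphere and $\rho^2$ is an independent $\chi^2_d$ variable. Since $\E\rho^{2j\nu}\ge(j\nu)!$, Jensen's inequality in $\omega$ gives
\begin{equation}\label{E:low}
\E[q(N)^{2j}]\ge c^j(j\nu)! .
\end{equation}

For an upper bound, put $r=2jk$ and let $z$ be holomorphic on $B$. For complex $\lambda$ with $|\lambda|=r$ and any multi-index with $|\alpha|\le r$, Cauchy's estimate gives
\[
\big|\lambda^{-|\alpha|}e^{-\lambda\Phi(\xi)}\partial^\alpha(e^{\lambda\Phi}z)(\xi)\big|
\le\frac{\alpha!}{(r\delta)^{|\alpha|}}\,e^{Cr}\sup_B|z|\le\delta^{-r}e^{Cr}\sup_B|z| .
\]
The absolute values of the coefficients of $Q^{2j}$ have sum at most $C^j$. Extracting the coefficient of $\lambda^{-l}$ in (\ref{E:L}) by integration over $|\lambda|=r$ therefore gives
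\[
|L_l^{Q^{2j}}z(\xi)|\le C^jr^l\sup_B|z| .
\]
For $0\le l\le r$ we have $j\nu-l\ge j$ and $r^l(j\nu-l)!\le(j\nu)^{j\nu}\le e^{j\nu}(j\nu)!$. So for $\epsilon<1$, (\ref{E:pos}), (\ref{E:small}) and (\ref{E:low}) give
\[
z_0(\xi)\,c^j(j\nu)!\le C_\epsilon\,C^j\epsilon^j(j\nu)! .
\]
Letting $j\to\infty$ gives $c\le C\epsilon$ for every $\epsilon\in(0,1)$, a contradiction.

{\em Step 3: the expansion terminates.}

We use the regularity theorem for periods \cite[Th\'eor\`eme II.7.9]{Deligne}, in the following form. Let $Y$ be a smooth complex affine variety of dimension $d$, $D$ a regular function and $\omega$ a regular $d$-form on $Y$. Let $\gamma_h\subseteq D^{-1}(h)$ be a continuous family of compact $(d-1)$-cycles. Then, away from finitely many values of $h$, the period $\int_{\gamma_h}\omega/dD$ satisfies a linear differential equation with rational coefficients whose singular points, including $\infty$, are regular. In particular, its analytic continuations grow at most polynomially in sectors at infinity.

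Let $P\ne0$ have least degree among the polynomials with $\tilde P\equiv0$. Then $\partial_{d+1}P$ is non-zero at $p(\htheta(x))$ for almost every $x$. Fix such an $x$, and take
\[
Y=\{p\in\C^{d+1}:P=0,\ \partial_{d+1}P\ne0\},\quad D=\varphi(x)-(x,1)\cdot p,\quad\omega=dp_1\wedge\dots\wedge dp_d .
\]
For small $h>0$, the real level set $\{D=h\}$ near $p(\htheta(x))$ is a sphere in $Y$ whose period is $V_x'(h)$. By (\ref{E:V}) and (\ref{E:small}), $h^{1-d/2}V_x'(h)$ extends to an entire function. It has polynomial growth, so it is a polynomial.

Thus, at almost every $\theta$, only finitely many $F_i(\theta)$ are non-zero. For some $m$, the $F_i$ with $i>m$ then have a common zero set of positive measure. They are analytic, so they vanish identically. \qed

\subsection{Proof of Theorem \ref{T:gauss}}\label{S:pf2}

Let $\cM$ be regular with $F_i\equiv0$ for $i>m$. By Lemma \ref{L:lap}, $V_x$ is analytic on $(0,\infty)$, so the finite sum (\ref{E:V}) is valid for all $h>0$. Taking Laplace transforms gives the exact formula
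\begin{equation}\label{E:exact}
Z=e^\Phi(z_0+\dots+z_m)\quad\mbox{on }\Omega .
\end{equation}

By Theorem \ref{T:dich}, $\psi$ is algebraic. Let $P$ be as in Step 3 above. The set $p(\Theta)$ is closed, by regularity. Its dense subset where $\partial_{d+1}P\ne0$ is therefore open and closed in the real set $\{P=0,\ \partial_{d+1}P\ne0\}$. Hence $\psi$ is semialgebraic, and so are $\Theta$, $\Phi$ and the $z_i$. We use the standard fact that a semialgebraic function of one variable, near $0^+$ or $\infty$, is either zero or asymptotic to a multiple of a power \cite{BCR}.

We also need the following observation.
\begin{itemize}
\item[$(*)$] Let $G$ be the Laplace transform of a non-zero positive measure on $\R$. Suppose that $G=ae^b$ on all of $\R$, where $a$ and $b$ are analytic and semialgebraic. Then $a$ and $b$ are polynomials and $\deg b\le2$.
\end{itemize}
Indeed, $G$ is entire, and $G'/G$ is meromorphic and algebraic, hence rational. So $G=a_1e^{b_1}$ for polynomials $a_1$ and $b_1$. The exponential of a non-constant algebraic function is not algebraic, so $b-b_1$ is constant. Marcinkiewicz's theorem \cite[\S7.3]{Lukacs} says that an entire characteristic function of finite order with finitely many zeros has order at most $2$, and this proves $(*)$.

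By $(*)$, $\psi$ is quadratic on every line contained in $\Theta$. So it suffices to prove that $\Theta=\R^d$. We use induction on $d$.

{\em Step 1: if $\Xi$ contains a line then $\Theta=\R^d$.}

Choose coordinates in which $\Xi=\Xi'\times\R$, and write $x=(x',\zeta)$ and $\theta=(\theta',w)$. Fix $x'$ and put
\[
Z_w(t)=\int e^{t(x'\cdot\theta'-\psi(\theta',w))}d\theta',\qquad\mbox{so that}\qquad Z(tx,t)=\int_\R e^{t\zeta w}Z_w(t)\,dw .
\]
(When $d=1$, $Z_w(t)=e^{-t\psi(w)}$.) Apply $(*)$ in the variable $\zeta$ to (\ref{E:exact}), for $m+1$ values of $t$. This shows that each $z_i(x',\zeta,1)$ is a polynomial in $\zeta$, and that $\varphi(x',\zeta)=\alpha+\beta\zeta+\gamma\zeta^2/2$. Here $\gamma>0$ by strict convexity.

Multiplication of the transform by $\zeta$ corresponds to the operator $-t^{-1}\partial_w$. Inverting the transform therefore gives
\begin{equation}\label{E:slice}
Z_w(t)=t^{-(d-1)/2}\,e^{t(\alpha-(w-\beta)^2/2\gamma)}\,\Pi(w,1/t)
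\end{equation}
for each $t$ and almost every $w$, where $\Pi$ is a polynomial. The right side is non-zero for almost every $w$, so by convexity every slice $\Theta_w=\{\theta':(\theta',w)\in\Theta\}$ is non-empty. This settles $d=1$.

Let $d>1$. The left side of (\ref{E:slice}) is finite, positive and log-concave in $w$ by Pr\'ekopa's theorem. It is therefore continuous, and (\ref{E:slice}) holds for every $w$. The function $\psi(\cdot,w)$ is the log-partition function of the projection of $e^{wx_d}\mu$ to $\R^{d-1}$. This measure generates a regular family with expectation parameter space $\Xi'$. Comparing (\ref{E:slice}) with (\ref{E:Z}) for that family shows that only finitely many of its coefficients are non-zero at each point. Its expansion terminates by Theorem \ref{T:dich}, so $\Theta_w=\R^{d-1}$ by induction. Hence $\Theta=\R^d$.

From now on we assume that $\Xi$ contains no line, and we derive a contradiction. After tilting and translating, $\mu$ is a probability measure with mean $0$ and $0\in\Theta$. Thus $\psi\ge0=\psi(0)$.

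{\em Step 2: $\Theta$ contains no line.}

Let $\rho(\theta)=\sup_{x\in\Xi}\theta\cdot x$ and $\Xi^\circ=\{\rho\le1\}$. The set $\Xi^\circ$ is compact because $0\in\Xi$, and its volume $|\Xi^\circ|$ is positive because $\Xi$ contains no line. As $r\to\infty$, $\psi(r\theta)/r$ increases to $\rho(\theta)$. So the sets $h^{-1}\{\psi\le h\}$ decrease to $\Xi^\circ$, and $V_0(h)/h^d\to|\Xi^\circ|$. The exponents in the finite sum (\ref{E:V}) differ by integers, so in fact
\begin{equation}\label{E:V0}
V_0(h)=|\Xi^\circ|\,h^d+O(h^{d-1}).
\end{equation}

Define a measure $\sigma$ on $\{\rho=1\}$ by letting $\sigma(E)$ be the volume of $\{r\theta:0\le r\le1,\ \theta\in E\}$. For $\rho(\theta)=1$, define $r=r(\theta,h)\ge h$ by $\psi(r\theta)=h$. Then
\[
V_0(h)-|\Xi^\circ|h^d\ge\int(r^d-h^d)\,d\sigma\ge dh^{d-1}\int(r-h)\,d\sigma .
\]
As $h\to\infty$, the quantity $r-h=-\log\int e^{r(\theta\cdot x-1)}d\mu(x)$ increases to $-\log\mu\{x:\theta\cdot x=1\}$. By (\ref{E:V0}) and monotone convergence, this limit is finite for $\sigma$-almost every $\theta$.

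The convex function $\rho$ is differentiable at $\sigma$-almost every $\theta$, and there the hyperplane $\{\theta\cdot x=1\}$ meets the closure of $\Xi$ in a single point. So $\mu$ has an atom. If $\Theta$ contained a line, it would contain a line $\R v$ through the origin. By $(*)$, $v\cdot x$ would be normal with positive variance under $\mu$, which is impossible when $\mu$ has an atom.

{\em Step 3: a contradiction.}

By Step 2 there is $y$ with $y\cdot\theta\le C-c|\theta|$ on $\Theta$, where $c>0$. For every $t>0$, the function $y\cdot\theta-t\psi(\theta)$ attains its maximum in $\Theta$. Hence $(y,t)\in\Omega$ and $0\le\Phi(y,t)\le C$. For a polynomial $Q$, (\ref{E:exact}) shows that
\[
I(t)=\int_\Theta\tilde Q\,e^{y\cdot\theta-t\psi}\,d\theta=(Q(\partial)Z)(y,t)
\]
is $e^{\Phi(y,t)}$ times a semialgebraic function of $t$. So if $I(t)\to\infty$ as $t\to0$, it grows at least as fast as a positive power of $1/t$. We will construct $Q$ with
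\begin{equation}\label{E:log}
I(t)\to\infty\quad\mbox{and}\quad I(t)=O(t^{-\epsilon})\mbox{ for every }\epsilon>0 .
\end{equation}

We first describe $\psi$ near a typical boundary point. Write $\tilde P\equiv0$ as $\sum_{i\le r}P_i(\theta)\psi^i=0$ with $P_r\ne0$. Since $\psi\to\infty$ at $\partial\Theta$, the polynomial $P_r$ vanishes on $\partial\Theta$. Some irreducible factor $G$ of $P_r$ therefore vanishes on a non-empty open piece of $\partial\Theta$. Write each non-zero $P_i$ as $G^{e_i}q_i$ with $q_i$ not divisible by $G$, and put
\[
J=|\nabla G|^2\prod q_i,\qquad\Sigma=\{\theta\in\partial\Theta:J(\theta)\ne0\}.
\]
The set $\{G=J=0\}$ has dimension at most $d-2$, so $\Sigma$ is non-empty. Near a point of $\Sigma$, the boundary $\partial\Theta$ is the smooth hypersurface $\{G=0\}$, and $|G|\asymp u$, where $u(\theta)$ is the distance to $\partial\Theta$.

The two largest terms of the vanishing sum $\sum P_i\psi^i$ have comparable size. So near a point of $\Sigma$ we have $\psi\asymp u^{-a'}$, where $a'$ is one of the finitely many rationals $(e_i-e_j)/(i-j)$. By continuity, a single $a'$ works on the intersection of $\Theta$ with a small ball, and $a'>0$ because $\psi\to\infty$. Let $a$ and $\delta$ be the largest and smallest exponents which occur on $\Sigma$.

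Put $H=-G\,(\theta\cdot\nabla G)$. At a point $\theta\in\Sigma$ the vector $-\theta$ points transversally into $\Theta$, so $H$ is positive and $H\asymp u$ on the nearby part of $\Theta$. Choose an integer $j\ge1$ such that $aj$ is an integer, and put $f=H^{aj-1}\psi^j$. Near a point of $\Sigma$ with exponent $a'$,
\begin{equation}\label{E:f}
0<f\asymp u^{-1+(a-a')j}.
\end{equation}
Hence the three semialgebraic functions
\begin{equation}\label{E:three}
\max(-f,0),\qquad u|f|,\qquad u^{1-\delta}|f|/(1+\psi)
\end{equation}
on $\Theta$ are bounded near every point of $\R^d$ at which $J\ne0$. Their suprema over $\{\theta\in\Theta:|\theta|\le R,\ |J|\ge1/R\}$ are finite semialgebraic functions of $R$, so they grow at most polynomially. For a large integer $\kappa$, the products of $J^{2\kappa}$ with the functions (\ref{E:three}) are therefore bounded on $\Theta$ by a polynomial $\Pi(|\theta|)$. Choose $Q$ with $\tilde Q=J^{2\kappa}f$.

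The negative part of $\tilde Qe^{y\cdot\theta}$ is integrable. Its positive part is not, by (\ref{E:f}) at a point with $a'=a$. So $I(t)\to\infty$. On the other hand, for $0<\epsilon<1$ and $t\le1$,
\[
|\tilde Q|e^{-t\psi}\le C_\epsilon t^{-\epsilon}|\tilde Q|^{1-\epsilon}\Big(\frac{|\tilde Q|}{1+\psi}\Big)^{\epsilon}\le C_\epsilon t^{-\epsilon}\,\Pi(|\theta|)\,u^{-1+\epsilon\delta}.
\]
Since $\Theta$ is convex, $\{\theta\in\Theta:u\le h,\ |\theta|\le R\}$ has volume $O(hR^{d-1})$. So the right side is integrable against $e^{y\cdot\theta}$. This proves (\ref{E:log}) and gives the contradiction. \qed

\subsection{Proof of Theorem \ref{T:gap}}\label{S:pf3}

Put $\nu=m+2k+1$ and suppose that $F_{m+1}\equiv\dots\equiv F_\nu\equiv0$. We show that the expansion terminates, contradicting Theorem \ref{T:gauss}.

{\em Step 1: a polynomial of degree at most $k$ vanishes on the graph of $\psi$.}

The left side of (\ref{E:pos}) involves only $z_{m+1},\dots,z_\nu$, so it is zero. Hence, when $\deg Q\le k$, the function $\tilde Q$ cannot vanish to order exactly $\nu$ at any point.

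Let $\mathcal V_\theta$ be the space of $Q$ of degree at most $k$ for which $\tilde Q$ has order at least $\nu$ at $\theta$. It is non-zero by (\ref{E:count}). We work on an open set where its dimension is constant, so that every element extends to a smooth local family $Q_\theta\in\mathcal V_\theta$. The following is the classical argument that osculating spaces stabilise.

Suppose that, throughout this open set, all elements of $\mathcal V_\theta$ have order at least $r$ at $\theta$, where $r>\nu$. We have just seen that this holds for $r=\nu+1$. For $|\alpha|<r$, differentiating the identity $(\partial^\alpha\tilde Q_\theta)(\theta)=0$ gives
\[
(\partial_a\partial^\alpha\tilde Q_\theta)(\theta)+(\partial^\alpha\tilde Q'_\theta)(\theta)=0,
\]
where $Q'_\theta$ is obtained by differentiating the coefficients of $Q_\theta$ in $\theta_a$. The first term vanishes for $|\alpha|<\nu$, so $Q'_\theta\in\mathcal V_\theta$. The second term then vanishes for all $|\alpha|<r$, and hence so does the first. Thus $\tilde Q_\theta$ has order at least $r+1$. By induction and analyticity, $\tilde Q_\theta\equiv0$.

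{\em Step 2: a recurrence.}

Let $P\ne0$ have least degree with $\tilde P\equiv0$, so that $\deg P\le k$. By (\ref{E:Z}), $\sum_{l=0}^kL_l^Pz_{j-l}=0$ for every $j$. From (\ref{E:L}), $L_0^P=P(\nabla\Phi)=0$ and
\[
L_1^Pz=\nabla P(\nabla\Phi)\cdot\nabla z+\beta z
\]
for some function $\beta$. Both $\nabla P(\nabla\Phi(\xi))$ and $\xi$ are normal to $p(\Theta)$ at $\nabla\Phi(\xi)$. So $\nabla P(\nabla\Phi(\xi))=\sigma(\xi)\xi$, where $\sigma$ is analytic and, by minimality of $P$, not identically zero.

Euler's identity gives $L_1^Pz_i=(\beta-(d/2+i)\sigma)z_i$. The equation for $j=1$ says that $L_1^Pz_0=0$, so $\beta=d\sigma/2$. The equation for $j=i+1$ now reads
\[
i\,\sigma z_i=\sum_{l=2}^kL_l^Pz_{i+1-l}.
\]
So $z_i$ vanishes identically whenever its $k-1$ predecessors do. Hence $F_i\equiv0$ for all $i>m$. \qed

\subsection{Proof of Lemma \ref{L:cp}}\label{S:pfL}

Fix $\theta$ and let $x=(T,S_1,Y_1,\dots)=\nabla\psi(\theta)$. Put $a_0=1$, $\beta_0=T$ and $\beta_j=S_j-|Y_j|^2/2T$. In the integral defining $Z(tx,t)$, use $u_0$ in place of $w$ and integrate out the $v_j$. Up to a factor independent of $t$, the result is
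\[
t^{-M\ell/2}\int_{(0,\infty)^{M+1}}(u_1\cdots u_M)^{\ell/2}\exp\Big(-t\prod_{j=0}^Mu_j^{-a_j}-t\sum_{j=0}^M\beta_ju_j\Big)\,du .
\]
The exponent is largest at the point corresponding to $\theta$, where $\beta_ju_j=a_j\psi(\theta)$. Hence $\varphi(x)=-b\psi(\theta)$ and $\prod_{j=0}^M(\beta_j/a_j)^{a_j}=\psi(\theta)^b$.

Let $G_*,G_0,\dots,G_M$ be independent, with $G_*$ and $G_0$ standard exponential and the others gamma of shape $c$. Put
\[
W=b\Big(G_*\prod_{j=0}^M(G_j/a_j)^{a_j}\Big)^{1/b}.
\]
The substitution $G_j=t\beta_ju_j$, together with $e^{-r}=\Pr(G_*>r)$, shows that $Z(tx,t)$ is proportional to $t^{-d}\Pr(W>tb\psi(\theta))$. So by (\ref{E:Z}), as $r\to\infty$,
\begin{equation}\label{E:tail}
\Pr(W>r)\sim Cr^{d/2}e^{-r}\sum_{i\ge0}(-1)^i\gamma_ir^{-i},\qquad\gamma_i=(b\psi(\theta))^iF_i(\theta).
\end{equation}
The law of $W$ does not depend on $\theta$, so the $\gamma_i$ are constants.

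We find them from the moments of $W$, in the manner of Box \cite{Box}. Put $\mathcal R(q)=\E[W^q]/(q\Gamma(q+d/2))$. If $\gamma_1=\dots=\gamma_{k-1}=0$, then integrating (\ref{E:tail}) against $qr^{q-1}$ gives
\[
\log\mathcal R(q)=\log C+(-1)^k\gamma_kq^{-k}+O(q^{-k-1})\qquad(q\to\infty).
\]
On the other hand, $\E[W^q]$ is a constant multiple of
\[
b^q\,\Gamma(1+q/b)^2\prod_{j=1}^Ma_j^{-a_jq/b}\,\Gamma(c+a_jq/b).
\]
We apply Stirling's series
\[
\log\Gamma(z+a)\sim(z+a-\tfrac12)\log z-z+\tfrac12\log2\pi+\sum_{k\ge1}\frac{(-1)^{k+1}B_{k+1}(a)}{k(k+1)z^k}.
\]
The terms in $q\log q$ and $q$ cancel in $\log\mathcal R(q)$ because $b=2+\sum_{j\ge1}a_j$. The terms in $\log q$ cancel because $1+M(c-\frac12)=(d+1)/2$. What remains is
\[
\log\mathcal R(q)\sim\mbox{constant}+\sum_{k\ge1}\frac{(-1)^{k+1}\Delta_k}{k(k+1)}\Big(\frac bq\Big)^k .
\]
Comparing the two expansions for $k=1,\dots,s$ in turn gives $\gamma_1=\dots=\gamma_{s-1}=0$ and $\gamma_s=-b^s\Delta_s/(s(s+1))$. \qed

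\subsection{Proof of Theorem \ref{T:ex}}\label{S:pf4}

By Lemma \ref{L:cp} and (\ref{E:exp}), it suffices to show that $(\Delta_1,\dots,\Delta_s)$ can take any prescribed value $(\delta_1,\dots,\delta_s)$. We first choose $\ell$, then $M$, then the $a_j$. Put
\[
\kappa=\frac{\ell+1}2,\quad\tau_k=\frac{B_k(\kappa+\frac12)}{\kappa^k},\quad I=\Big[1-\frac1{2\kappa},1+\frac1{2\kappa}\Big],\quad f(x)=(x^{-1},x,x^2,\dots,x^s).
\]

{\em Step 1: for large $\ell$, the point $y=(1,1/\tau_2,\dots,1/\tau_{s+1})$ is interior to the convex hull $\mathcal H$ of $f(I)$.}

Let $\mathcal T$ be the operator $x^k\mapsto\tau_kx^k$ on polynomials of degree at most $s+1$. We have $\tau_k=\sum_l\binom klB_l(\frac12)\kappa^{-l}$. So in the variable $v=\kappa(x-1)$,
\[
\mathcal T=\sum_l\frac{B_l(\frac12)}{l!}\Big(1+\frac v\kappa\Big)^l\partial_v^l\ \longrightarrow\ \frac{\partial_v/2}{\sinh(\partial_v/2)}\qquad(\kappa\to\infty).
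\]
The inverse of the limit is averaging over $[v-\frac12,v+\frac12]$. Hence $\mathcal T$ is invertible for large $\kappa$. Moreover, on polynomials in $v$, the functional $\Lambda(q)=(\mathcal T^{-1}q)|_{v=0}$ converges to $\int_{-1/2}^{1/2}q\,dv$. By compactness we can fix $\ell\ge1$ so large that $\Lambda(q)>0$ for every non-zero $q$ of degree at most $s+1$ which is non-negative on $I$.

Now $\Lambda(x^k)=1/\tau_k$ and $\tau_0=\tau_1=1$. So every non-zero affine function $A$ which is non-negative on $f(I)$ satisfies $A(y)=\Lambda(xA(f(x)))>0$. By the separation theorem, $y$ is interior to $\mathcal H$.

{\em Step 2: if $y_M\to y$ then, for large $M$, $y_M=M^{-1}\sum_{j=1}^Mf(x_j)$ for some $x_j\in I$.}

This is a variant of the averaging theorem of Seymour and Zaslavsky \cite{SZ}. Carath\'eodory's theorem and rounding of the weights show that every point of $M'\mathcal H$ is within a distance $C$, independent of the integer $M'$, of a sum of $M'$ points of $f(I)$. The map $(x_0,\dots,x_s)\mapsto\sum f(x_j)$ has non-zero Jacobian at distinct points, by Vandermonde's formula. So the sums of $s+1$ points of $f(I)$ contain a ball. For a fixed large $L$, the sums of $L(s+1)$ points therefore contain a closed ball of radius $C$, with centre $w$ say.

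Put $M'=M-L(s+1)$. For large $M$ we have $(My_M-w)/M'\in\mathcal H$, by Step 1. Approximate $My_M-w$ by a sum of $M'$ points, and use the other $L(s+1)$ points to supply $w$ and correct the error.

{\em Step 3: choosing the $a_j$.}

Take $a_j=2\kappa/x_j$ with $x_j\in I$, so that $a_j\ge\kappa>\ell/2$. We have $c=\kappa+\frac12$ and $d/2=M\kappa+\frac12$. By (\ref{E:Delta}), the equations $b=2\kappa M$ and $\Delta_k=\delta_k$ for $1\le k\le s$ are together equivalent to
\[
\frac1M\sum_jx_j^{-1}=1-\frac1{\kappa M},\qquad
\frac1M\sum_jx_j^k=\frac{M^{-k}B_{k+1}(M\kappa+\frac12)+(2\kappa)^k(\delta_k-2B_{k+1}(1))}{M\,B_{k+1}(\kappa+\frac12)} .
\]
As $M\to\infty$, the right sides tend to $1$ and $1/\tau_{k+1}$. So Step 2 provides a solution for large $M$. \qed

\section{Laplace and saddlepoint expansions}\label{S:B}

The results in this appendix are not new. We include short proofs so that the same coefficients (\ref{E:F}) can be seen to appear in each of them.

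Let $N$ be centred normal with covariance $g(\theta)^{-1}$. A form $q$ of degree $2k$ has $\E q(N)=\mathcal D_\theta^kq/k!$. So (\ref{E:F}) is equivalent to either of the following identities of formal series, in which $\mathrm i=\sqrt{-1}$:
\begin{equation}\label{E:formal}
\E\,e^{nR_\theta(\mathrm iN/\sqrt n)}=\sum_iF_i(\theta)n^{-i},\qquad
\E\,e^{-nR_\theta(N/\sqrt n)}=\sum_i(-1)^iF_i(\theta)n^{-i}.
\end{equation}

\begin{lemma}\label{L:gev}
Each point of $\Theta$ has a complex neighbourhood on which all the $F_i$ are holomorphic and $|F_i|\le C^{i+1}i!$.
\end{lemma}
\begin{proof}
Put $k=i+j\le3i$ in (\ref{E:F}). Cauchy's estimate gives $|\mathcal D_\theta^kR_\theta^j(0)|\le C^k(2k)!$ on a fixed neighbourhood, and $(2k)!/(j!\,k!)\le8^k\,i!$.
\end{proof}

\begin{lemma}\label{L:lap}
The expansion (\ref{E:Z}) holds, and the series (\ref{E:V}) converges to $V_x(h)$ for small $h>0$. If $\cM$ is regular then $V_x$ is analytic on $(0,\infty)$.
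\end{lemma}
\begin{proof}
The convex function $D=\psi(\theta)-x\cdot\theta+\varphi(x)$ has a non-degenerate minimum $0$ at $\htheta(x)$, so it grows at least linearly. Laplace's method and the second identity in (\ref{E:formal}) give (\ref{E:Z}) for $Q=1$. Laplace's method also expands every derivative of $Z$, locally uniformly in $\xi$. The expansion can therefore be differentiated term by term, which gives (\ref{E:Z}) in general.

By the analytic Morse lemma, $h^{-d/2}V_x(h)$ is a convergent power series for small $h$. Its coefficients are identified by applying Watson's lemma to
\[
Z(tx,t)=e^{t\varphi(x)}\,t\int_0^\infty e^{-th}V_x(h)\,dh .
\]
In the regular case, $D$ increases from $0$ to $\infty$ with positive derivative along every ray from $\htheta(x)$. The radial function of $\{D\le h\}$ is then jointly analytic in the direction and in $h>0$, so $V_x$ is analytic.
\end{proof}

\begin{theorem}[Dowty \cite{Dowty}]
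Under Condition \ref{C:cr}, the expansion (\ref{E:exp}) holds for every $s\ge0$.
\end{theorem}
\begin{proof}
Put $\epsilon=n^{-s-1}$. Let $U$ be a random vector with a smooth density supported in the unit ball, and let $r_n$ be the density of $\mu^{*n}$ convolved with the law of $\epsilon U$. In (\ref{E:comp}), moving $S$ by at most $\epsilon$ changes $n\varphi(S/n)$ by $O(\epsilon)$. So, up to factors $1+O(\epsilon)$, $e^{\comp(K)}$ lies between the integrals of $n^de^{n\varphi(x)}r_n(nx)$ over the inner and outer $\epsilon/n$-neighbourhoods of $\nabla\psi(K)$. Their volumes differ by $O(\epsilon/n)$.

Let $\theta=\htheta(x)$, and let $\chi_\theta$ be the characteristic function of the centred distribution with parameter $\theta$. Fourier inversion gives
\[
e^{n\varphi(x)}r_n(nx)=(2\pi)^{-d}\int\chi_\theta(\tau)^n\,\E\,e^{\epsilon(\theta+\mathrm i\tau)\cdot U}\,d\tau .
\]
Fix a small $\delta>0$. By Condition \ref{C:cr}, $\sup_{|\tau|\ge\delta}|\chi_\theta(\tau)|<1$. This is uniform on compact sets of $\theta$, since the distributions vary continuously in total variation. So the region $|\tau|\ge\delta$ contributes $O(\epsilon^{-d}e^{-cn})$. On $|\tau|<\delta$ the last factor is $1+O(\epsilon)$. Laplace's method and the first identity in (\ref{E:formal}) then give
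\[
n^de^{n\varphi(x)}r_n(nx)=\Big(\frac n{2\pi}\Big)^{d/2}\det g(\theta)^{-1/2}\Big(\sum_{i=0}^sF_i(\theta)n^{-i}+O(n^{-s-1})\Big),
\]
locally uniformly in $x$. Integrating, and using $\det g^{-1/2}dx=d\pi_\Theta$, proves (\ref{E:exp}).
\end{proof}

\end{document}
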